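\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Tcal}{\mathcal{T}}

\title{Fast--Slow Communication over Poisson Channels Can Have Many Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fast signal drives the flow that carries a slow molecular signal, moving resource to the fast stream may raise both rates or trade one for the other. Varshney proved that a deadline-erasure channel passes from the first behavior to the second at most once, and observed the same pattern numerically for an on--off finite-frame LTI-Poisson channel. We show that the theorem does not extend to that channel, and we measure the failure. Consider frames of $m$ slots and P\'eclet numbers up to $P$. For fixed pulse size, positive dark current, and budget, the largest possible number of transitions of a sufficiently small fixed depth is $\Theta(\min\{m,\sqrt P\})$ as $m$ and $P$ grow. A linear transport law attains this order. With exponentially large pulses and a budget of order $m^{-3}$, we construct channels with $\Omega(m^2)$ transitions of inverse-polynomial depth and $P=O(m^2)$. These shallow transitions persist when the receiver records exact arrival times. We also show that, for small budgets, complementarity can vanish and return as the deadline grows, and we give a three-slot example in which time sharing enlarges the rate region.
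\end{abstract}

\section{Introduction}
\label{sec:intro}
Faster flow delivers each molecule sooner, but a receiver that counts molecules must also tell which pulse they came from. The distinction matters when flow is bought at the expense of the molecules themselves. Varshney \cite{varshney} recently modeled such a system, motivated by hydromechanical signaling in plants \cite{bacheva}. One budget is split between a fast stream and a slow molecular stream, and the share given to the fast stream sets the drift. The streams are \emph{complementary} where increasing that share raises both rates, and \emph{competitive} where it lowers the slow rate.

For distinguishable tokens that are erased when late, \cite{varshney} gives a complete picture. Complementarity turns into competition at most once. Time sharing does not enlarge the rate region. With positive baseline drift, the deadlines that admit complementarity, if there are any, are those below one critical value. The same paper evaluates a three-slot LTI-Poisson channel at P\'eclet numbers up to $9$, finds similar curves, and concludes that the progression from assistance to competition is general.

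The LTI-Poisson model was analyzed by Aminian \emph{et al.} \cite{aminian}, who showed that convolving its impulse response with a delay distribution cannot increase capacity. Numerical studies of the inverse-Gaussian timing channel \cite{srinivas} and of amplitude keying with one slot of memory \cite{ghavami} report rates that improve with drift, and the choice of slot length under drift is studied in \cite{kim}. Two phenomena from conventional communication are also relevant. Symbol-rate receivers are sensitive to sampling phase \cite{qureshi}, and inputs with structure on many scales can make estimation error oscillate, after normalization, as the signal-to-noise ratio grows \cite{wuverdu}. Our constructions use molecular counterparts of both. We know of no earlier bound on the number of fast--slow transitions of the LTI-Poisson channel.

We ask how large that number can be when the medium, the channel, and the class of transport laws are exactly those of \cite{varshney}. The answer has three parts. First, we bound how quickly capacity can respond to drift. Second, we show that pulses straddling slot boundaries attain this bound up to a constant. For fixed pulse size, dark current, and budget, the worst-case number of transitions of small fixed depth therefore has order $\min\{m,\sqrt P\}$. Slot boundaries also yield counterexamples to the critical-deadline and time-sharing conclusions. Third, we show that the shot noise of an early pulse can hide a later one, with a threshold for each \emph{pair} of slots. For very large pulses and a small budget, this gives $\Omega(m^2)$ shallow transitions, with or without slotting at the receiver.

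These results do not contradict the theorems of \cite{varshney}, whose uniqueness statements concern the erasure channel. They limit how far those theorems can be extended.

\section{Fast-Assisted Poisson Signaling}
Logarithms are natural, and rates are in nats per slot unless bits are specified.

\subsection{Transport and reception}
At P\'eclet number $p\ge0$, the normalized first-passage time $U$ has density
\begin{equation}
 f_p(u)=\frac{1}{\sqrt{4\pi u^3}}\exp\!\left[-\frac{(1-pu)^2}{4u}\right],\qquad u>0,
 \label{eq:density}
\end{equation}
and we set $f_p(u)=0$ for $u\le0$. For $p>0$ its mean is $1/p$ and its variance is $2/p^3$. With $\Phi$ the standard normal cdf, its distribution function $Q$ satisfies \cite{srinivas}, \cite[Thm.~2]{varshney}
\begin{align}
 Q(u,p)&=\Phi\!\left(\frac{pu-1}{\sqrt{2u}}\right)+e^p\Phi\!\left(-\frac{pu+1}{\sqrt{2u}}\right),
 \label{eq:Q}\\
 \partial_pQ(u,p)&=e^p\Phi\!\left(-\frac{pu+1}{\sqrt{2u}}\right)>0.
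 \label{eq:Qp}
\end{align}

A frame ends at the deadline $\theta$ and has $m$ equal slots. Late molecules are cleared between frames. The impulse response $h(p)$ has entries
\begin{equation}
 h_\ell(p)=Q(\ell\theta/m,p)-Q((\ell-1)\theta/m,p),\quad 1\le\ell\le m.
\end{equation}
The input is $x\in\{0,1\}^m$, with weight $|x|$. Given pulse size $A>0$ and dark current $\lambda_0>0$, the slot counts are conditionally independent with
\begin{equation}
 Y_k\sim\Poi\Big(\lambda_0+A\sum_{j\le k}h_{k-j+1}x_j\Big).
 \label{eq:channel}
\end{equation}
For any nonnegative response $h$ with $\|h\|_1\le1$, let
\begin{equation}
 C(h,b)=\frac1m\max_{\E|X|\le mb}I(X;Y^m).
\end{equation}
This function is concave and nondecreasing in $b$, and it vanishes at $b=0$.

For comparison, the \emph{exact-time receiver} observes a Poisson process on $[0,\theta]$ with intensity
\begin{equation}
 m\lambda_0/\theta+A\sum_jx_jf_p\big(u-(j-1)\theta/m\big).
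\end{equation}
The slot counts are a function of this process. We write $\bar C(p,b)$ for the corresponding capacity per slot.

\subsection{Counting transitions}
Let $\Gamma\in(0,1]$ be the budget and $a\in[0,\Gamma]$ the fast share. As in \cite{varshney}, a transport law $p(a)$ is \emph{admissible} if $p(0)\ge0$, $p'>0$, and $p''\le0$. The slow rates of the two receivers are
\begin{equation}
 S(a)=C\big(h(p(a)),\Gamma-a\big),\quad \bar S(a)=\bar C\big(p(a),\Gamma-a\big).
\end{equation}
The fast rate $C_f(a)$ is continuous, concave, and strictly increasing. Rises of $S$ are therefore complementary and falls are competitive.

For $\varepsilon\ge0$, let $N_\varepsilon(S)$ be the supremum of those $k$ for which some $a_0<a_1<\dots<a_{2k}$ satisfy
\begin{equation}
 S(a_{2i-1})>\max\{S(a_{2i-2}),S(a_{2i})\}+\varepsilon,\quad 1\le i\le k.
 \label{eq:count}
\end{equation}
We call $N_\varepsilon(S)$ the number of \emph{transitions of depth $\varepsilon$}. For the erasure channel, \cite[Thm.~3]{varshney} gives $N_0\le1$.

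\section{Generic Sensitivity to Drift}
Two estimates control how far capacity can move as the drift increases.

\begin{lemma}[Sensitivity]
\label{lem:sens}
Let $\Lambda=A\log(1+A/\lambda_0)$.
\begin{enumerate}
\item For all responses $h,h'$ and all $b$,
\begin{equation}
 |C(h,b)-C(h',b)|\le\Lambda\|h-h'\|_1.
 \label{eq:lip}
\end{equation}
\item For every deadline and every $P>0$,
\begin{equation}
 \int_0^P\|\partial_ph(p)\|_1\,\dd p\le\min\{2m,\sqrt{2P}\}.
 \label{eq:length}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first part uses a derivative identity of the type in \cite{gsv}. Fix the input law and move linearly from $h$ to $h'$ in unit time. Let $\lambda_k(x)\in[\lambda_0,\lambda_0+A]$ be the mean in \eqref{eq:channel}, $W$ the channel law, $i(x;y)$ the information density, and $e_k$ the $k$th unit vector. Then
\begin{align*}
 \partial W(y|x)/\partial\lambda_k&=W(y-e_k|x)-W(y|x),\\
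 i(x;y+e_k)-i(x;y)&=\log\frac{\lambda_k(x)}{\E[\lambda_k(X)\mid Y^m=y]}.
\end{align*}
Poisson tails permit termwise differentiation, and the derivative of $i$ has mean zero. Hence
\[
 \dot I=\sum_{k=1}^m\E\left[\dot\lambda_k(X)\log\frac{\lambda_k(X)}{\E[\lambda_k(X)\mid Y^m]}\right].
\]
Here $|\dot\lambda_k|\le A\|h-h'\|_1$, and each logarithm has absolute value at most $\log(1+A/\lambda_0)$. Integrating and maximizing over inputs gives \eqref{eq:lip}.

Each $h_\ell$ is a difference of two nondecreasing $[0,1]$-valued functions of $p$, which gives the bound $2m$. Also $\partial_pf_p=\frac12(1-pu)f_p$, so
\[
 \|\partial_ph\|_1\le\tfrac12\E|1-pU|\le\tfrac p2\sqrt{\operatorname{Var}U}=(2p)^{-1/2}.
\]
Integration gives the bound $\sqrt{2P}$.
\end{IEEEproof}

For the exact-time receiver, the degradation idea of \cite{aminian} gives more.

\begin{proposition}[Exact arrival times]
\label{prop:exact}
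$\bar C(p,b)$ is nondecreasing in $p$. For $\varepsilon>0$, $N_\varepsilon(\bar S)$ is bounded by a function of $\varepsilon$ alone.
\end{proposition}
\begin{IEEEproof}
The standard Laplace exponent of \eqref{eq:density} is
\[
 \sqrt{s+p^2/4}-\frac p2=\int_0^\infty(1-e^{-su})\frac{e^{-p^2u/4}}{\sqrt{4\pi u^3}}\,\dd u.
\]
The L\'evy density decreases with $p$. For $p<p'$, the delay at $p$ is thus distributed as the delay at $p'$ plus an independent nonnegative variable. A receiver at $p'$ can add a fresh copy of that variable to each observed point, discard points beyond $\theta$, and add independent points to restore the dark current. This simulates the channel at $p$.

Next choose $\delta\in(0,1/2]$ with binary entropy $H(\delta)\le\varepsilon/4$. By concavity, changing $b$ by at most $\delta$ changes $\bar C$ by at most $\bar C(p,\delta)\le H(\delta)$. Each rise in \eqref{eq:count} therefore gives
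\[
 \bar C(p(a_{2i-1}),b)-\bar C(p(a_{2i-2}),b)>\varepsilon/2
\]
for some $b\in\delta\mathbb Z\cap[0,1]$. Since $0\le\bar C<1$, each such $b$ serves at most $2/\varepsilon$ rises. Thus $N_\varepsilon(\bar S)\le2(1+1/\delta)/\varepsilon$.
\end{IEEEproof}

\section{Transitions from Slot Boundaries}
We now return to slot counts, with $A$ and $\lambda_0$ fixed.

\subsection{Aligned and split pulses}
Let $\iota(\pi)$ be the mutual information between $X\sim\operatorname{Bernoulli}(\pi)$ and a $\Poi(\lambda_0+AX)$ count. It is strictly concave and vanishes at $0$ and $1$. Let $\pi^*$ be its maximizer and put $c(b)=\iota(\min\{b,\pi^*\})$.

A narrow pulse that arrives in the middle of a slot has a response close to some $e_{k+1}$. This is a pure delay, which leaves $n=m-k$ usable slots. Hence
\begin{equation}
 C(e_{k+1},b)=C_n(b):=\frac nm\,c\!\left(\frac{mb}n\right).
 \label{eq:aligned}
\end{equation}
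We set $C_0=0$. A narrow pulse that arrives on a boundary is instead split between two slots. The resulting loss per slot does not vanish as the frame grows.

\begin{lemma}[Cost of splitting]
\label{lem:split}
There is a continuous function $g>0$ on $(0,1]$, depending only on $A$ and $\lambda_0$, such that for all $1\le k<m$,
\begin{equation}
 C\big(\tfrac12(e_k+e_{k+1}),b\big)\le c(b)-g(b)+\tfrac1m.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sqrt}.
\end{IEEEproof}

\subsection{The square-root law}
Measured in slots, the delay has mean $\mu=m/(p\theta)$ and variance $2\mu^2/p$. A pulse is thus narrower than a slot as long as $\mu$ is at most a small multiple of $\sqrt p$. Doubling the drift moves it across about $\mu/2$ boundaries.

\begin{theorem}[Square-root law]
\label{thm:sqrt}
Fix $A>0$, $\lambda_0>0$, and $\Gamma\in(0,1]$.
\begin{enumerate}
\item For every $m$, every deadline, every admissible law with $p(\Gamma)\le P$, and every $\varepsilon>0$,
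\begin{equation}
 N_\varepsilon(S)\le\frac\Lambda\varepsilon\min\{2m,\sqrt{2P}\}.
\end{equation}
\item There are $\varepsilon_0,c_1,n_0>0$, depending only on $(A,\lambda_0,\Gamma)$, with the following property. If $\min\{m,\sqrt P\}\ge n_0$, then for the law $p(a)=Pa/\Gamma$ and a suitable deadline,
\begin{equation}
 N_{\varepsilon_0}(S)\ge c_1\min\{m,\sqrt P\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sqrt}.
\end{IEEEproof}

The two bounds have the same order for each fixed $\varepsilon\in(0,\varepsilon_0]$. The proof also shows that $C(h(p),b)$ can fall as $p$ rises with $b$ held fixed. Thus the slotted channel can violate the monotonicity in transport quality assumed in the general model of \cite{varshney}.

\subsection{No single critical deadline}
Complementarity can also return after it has disappeared.

\begin{proposition}[Recurring complementarity]
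\label{prop:deadline}
Fix $m$, $A$, $\lambda_0$, and $\Gamma<\pi^*/m$. There are an affine admissible law with $p(0)>0$ and deadlines
\[
 \theta_1<\theta_1'<\theta_2<\dots<\theta_m<\theta_m'
\]
such that $\max_aS(a)>S(0)$ at each $\theta_i$, while $S$ is strictly decreasing at each $\theta_i'$.
\end{proposition}
\begin{IEEEproof}
Take $p(a)=R(1+a/(4m\Gamma))$ and $\theta=m/(R\mu_0)$. The mean delay in slots is $\mu(a)=\mu_0/(1+a/(4m\Gamma))$, and its variance tends to zero as $R\to\infty$. If $\mu(a)\in(k,k+1)$ with $0\le k\le m$, then \eqref{eq:lip} and \eqref{eq:aligned} give $C(h(p(a)),b)\to C_{m-k}(b)$. For $0<b\le\pi^*/m$, strict concavity of $\iota$ makes $C_n(b)$ strictly increasing in $n$. For $n\ge1$ it is also strictly increasing in $b$ on that range.

Choose $a^*\in(0,\Gamma)$ with $C_n(\Gamma-a^*)>C_{n-1}(\Gamma)$ for $1\le n\le m$. Let $\xi=a^*/(8m\Gamma)$. If $\mu_0=k+\xi$ with $1\le k\le m$, then $\mu(a^*)\in(k-1,k)$. Hence $S(a^*)>S(0)$ for large $R$.

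If $\mu_0=k+3/4$ with $0\le k<m$, then $\mu(a)\in[k+1/2,k+3/4]$ for every $a$. At each slot boundary $u=\ell\theta/m$ we have $|1-pu|\ge1/(4m)$ and $u=O(1/R)$. By \eqref{eq:Qp}, $\partial_pQ\le e^{-(1-pu)^2/(4u)}$, so $p'(a)\|\partial_ph\|_1\to0$ uniformly in $a$. By concavity, every slope of $C(h,\cdot)$ on $[0,\Gamma]$ is at least the chord slope on $[\Gamma,\pi^*/m]$. That chord slope converges uniformly in $a$ to a positive number. By \eqref{eq:lip}, $S$ is strictly decreasing for large $R$.

The two families of values $\mu_0$ interlace, and one large $R$ serves them all.
\end{IEEEproof}

\subsection{A three-slot illustration}
Keep the values $m=3$, $A=6$, $\lambda_0=0.15$, and $\Gamma=0.35$ used in \cite{varshney}, but take
\begin{equation}
 \theta=10^{-4},\qquad p(a)=1+1.4\times10^5a.
\end{equation}
At the allocations in Table~\ref{tab:example}, \eqref{eq:Q} places $h$ within $10^{-6}$ in $\ell_1$ of the listed response. Since $\Lambda<33$ bits, \eqref{eq:aligned} gives $S$ to within $10^{-4}$ bits. Only the scalar function $\iota$ has to be evaluated numerically. The table shows two transitions.

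\begin{table}[t]
\centering
\caption{Two transitions in a three-slot frame}
\label{tab:example}
\begin{tabular}{@{}cccc@{}}
\toprule
$a$ & Response & Rate & Bits/slot\\
\midrule
$0$ & $0$ & $0$ & $0$\\
$0.120$ & $e_2$ & $\frac23\iota(0.345)$ & $0.583$\\
$0.205$ & $e_2$ & $\frac23\iota(0.2175)$ & $0.475$\\
$0.225$ & $e_1$ & $\iota(0.125)$ & $0.512$\\
$0.350$ & $e_1$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Any response can be simulated from $e_1$ by delaying or deleting counts at random and restoring the dark current. Hence $S(a)\le c(0.145)\approx0.563$ bits for $a\ge0.205$. The envelope $\max_{a'\ge a}S(a')$ is therefore constant just to the right of $0.205$, at a level below its value at $0.12$. A concave function cannot become constant after decreasing. Thus, for every $C_f$, the rate pairs achievable with a fixed split form a nonconvex set, and time sharing strictly enlarges it.

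\section{Transitions from Shot-Noise Masking}
\label{sec:mask}
A frame has only $m$ slot boundaries, and Proposition~\ref{prop:exact} might suggest that a finer receiver restores uniqueness. The next theorem gives far more than $m$ transitions for either receiver.

\begin{theorem}[Quadratically many transitions]
\label{thm:quad}
There are absolute constants $c_2,L>0$ with the following property. For every $\lambda_0>0$ and all sufficiently large $m$, set $\Gamma=m^{-3}/2$ and $\theta=1/(Lm^2)$. Then there are a pulse size $A=e^{\Theta(m^2)}$ and an admissible law with $p(\Gamma)\le Lm^2$ such that
\begin{equation}
 \min\{N_\varepsilon(S),N_\varepsilon(\bar S)\}\ge c_2m^2\quad\text{for }\varepsilon=m^{-12}.
\end{equation}
\end{theorem}

The count is linear in the P\'eclet number, and it has the order of the square of $\min\{m,\sqrt P\}$. The rest of this section gives the construction.

\subsection{Visible pairs}
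Let $L\ge1$ and $\gamma\in[1/6,1]$ be parameters, and put
\begin{equation}
 \rho=Lm^2,\quad\theta=\frac1\rho,\quad p=\rho z,\quad A=\sqrt\rho\,e^{\rho\gamma}\log m,
 \label{eq:scaling}
\end{equation}
where $z\in I=[1/4,1/2]$. The mean delay is at least $2\theta$, so the receiver sees only the leading edge of each pulse.

Label slot $j$ by $t=(m-j+1)/m$, the fraction of the frame that remains when its pulse is released. An input is then a subset $x$ of $\{1/m,\dots,1\}$, and $\max x$ is its earliest pulse. For $0<t\le u\le1$, define
\begin{equation}
 J(t)=\frac{(1-zt)^2}{4t},\qquad G_{t,u}(z)=2J(t)-J(u).
\end{equation}
Pulse $t$ delivers roughly $e^{\rho(\gamma-J(t))}$ molecules. To be detected behind an earlier pulse $u$, it must exceed the square root of that pulse's count. We therefore call a pair of labels $t\le u$ \emph{visible} at $z$ if $G_{t,u}(z)<\gamma$.

For $z\in I$, the function $J$ decreases on $(0,1]$, and
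\begin{equation}
 G_{t,u}\ge J(t)\ge\frac1{16t},\qquad -\frac34\le\partial_zG_{t,u}\le-\frac14.
 \label{eq:Gfacts}
\end{equation}
The second bound follows from $\partial_zG_{t,u}=-1/2+z(t-u/2)$. If $(t,u)$ is visible, then $t>1/16$, and $(t',u)$ is visible for $t\le t'\le u$. The pair $(1,1)$ is always visible because $J(1)\le9/64<\gamma$. Each pair has at most one \emph{threshold} in $I$, where $G_{t,u}=\gamma$, and it is visible exactly to the right of that point.

Let $\Xcal_z$ consist of the empty input and all $x$ for which $(\min x,\max x)$ is visible. Define
\begin{align}
 Z_z(w)&=\sum_{x\in\Xcal_z}w^{|x|},\nonumber\\
 \Psi_z(B)&=\min_{w>0}\big[B\log(1/w)+\log Z_z(w)\big].
 \label{eq:Psi}
\end{align}
Thus $\Psi_z(B)$ is the largest entropy of a law on $\Xcal_z$ with mean weight $B$. Given $M>0$, call $z$ \emph{clear} if $|G_{t,u}(z)-\gamma|$ is at least $M/\rho$ for all labels $t<u$, and at least $m^{-3/2}$ for all $t=u$.

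\begin{lemma}[Capacity plateaus]
\label{lem:plateau}
There is an absolute constant $M$ with the following property. Fix $L\ge1$ and $\lambda_0>0$, and let $m$ be sufficiently large. Then for all $\gamma\in[1/6,1]$, all clear $z\in I$, and all $B\in[m^{-2}/4,m^{-2}/2]$:
\begin{enumerate}
\item the minimizer in \eqref{eq:Psi} lies in $[m^{-3}/8,m^{-2}]$;
\item with $b=B/m$,
\[
 \Psi_z(B)-m^{-19}\le mC(h(p),b)\le m\bar C(p,b)\le\Psi_z(B).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:plateau}.
\end{IEEEproof}

Away from thresholds, both receivers behave almost like a noiseless channel on $\Xcal_z$. It remains to show that the thresholds do not cluster. Divide $I$ into $m^2$ cells of equal length.

\begin{lemma}[Spread of thresholds]
\label{lem:spread}
Let $c_0=10^{-6}$. For every $m\ge42$, there is $\gamma\in[1/6,1]$ for which at least $c_0m^2$ cells contain a threshold.
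\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:spread}.
\end{IEEEproof}

\subsection{From plateaus to transitions}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:quad}]
Take $M$ and $\gamma$ from the two lemmas. By \eqref{eq:Gfacts}, the points of $I$ that are not clear have measure at most
\[
 \frac{m^2}2\cdot\frac{8M}\rho+m\cdot8m^{-3/2}=\frac{4M}L+\frac8{\sqrt m}.
\]
Fix $L$ so that this is at most $c_0/100$ for large $m$.

Choose one threshold from every second occupied cell. For large $m$, consecutive chosen points bound at least $c_0m^2/3$ disjoint open intervals, each of length at least $1/(4m^2)$. At most $c_0m^2/12$ of these intervals contain non-clear points of measure greater than $1/(8m^2)$. Since there are at most $m^2$ thresholds, at most $c_0m^2/12$ intervals contain more than $12/c_0$ of them.

At least $c_0m^2/6$ intervals remain. In each, a clear set of measure at least $1/(8m^2)$ is divided by thresholds into at most $1+12/c_0$ parts. One part contains two points at distance at least $\kappa/m^2$, where $\kappa=1/(16(1+12/c_0))$. We obtain clear points
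\[
 z_1<z_1'<z_2<\dots<z_k<z_k',\qquad k\ge c_0m^2/6,
\]
with $z_i'-z_i\ge\kappa/m^2$. The visible pairs are the same at $z_i$ and $z_i'$, and at least one more pair is visible at $z_{i+1}$.

Now take the admissible law
\begin{equation}
 p(a)=\begin{cases}\rho m^9a,&a\le m^{-9}/2,\\[2pt]
 \frac\rho2\big[1+\tanh(2m^9a-1)\big],&a>m^{-9}/2.\end{cases}
\end{equation}
It stays below $\rho$. A point $z\in I$ corresponds to $a=zm^{-9}$ and to
\[
 B=m(\Gamma-a)=m^{-2}/2-zm^{-8},
\]
so Lemma~\ref{lem:plateau} applies. For the minimizing $w$ and large $m$, it gives $\Psi_z'(B)=\log(1/w)\in[1,m]$.

From $z_i$ to $z_i'$, the set $\Xcal_z$ is unchanged and $B$ falls. Both $mS$ and $m\bar S$ therefore fall by at least $\kappa m^{-10}-m^{-19}$.

From $z_i'$ to $z_{i+1}$, a newly visible pair $(t,u)$ adds the input $\{t,u\}$ to $\Xcal_z$. Let $w$ be the minimizer for $z_{i+1}$. Then $Z_z(w)$ grows by at least $w^2$, from a value at most $(1+w)^m\le2$. Hence
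\[
 \Psi_{z_{i+1}}(B)-\Psi_{z_i'}(B)\ge\log(1+w^2/2)\ge m^{-6}/256.
\]
The simultaneous fall in $B$ costs at most $m^{-7}$. Both $mS$ and $m\bar S$ thus rise by at least $m^{-6}/256-m^{-7}-m^{-19}$.

For large $m$, each of these rises and falls exceeds $m^{-11}$. Dividing by $m$ gives $k-1\ge c_0m^2/7$ transitions of depth $m^{-12}$.
\end{IEEEproof}

By Proposition~\ref{prop:exact}, the depth in any such theorem for the exact-time receiver must tend to zero. We have not optimized its exponent or the constants.

\section{Biological Interpretation}
The medium in all our examples is uniform, so the additional transitions come from how molecules are encoded and read. A receiver that pools identical molecules over fixed windows favors certain flow speeds. In that case, a system that adjusts its hydraulic investment by small steps may settle at a local optimum. Theorem~\ref{thm:sqrt} shows that, at fixed pulse size and dark current, many pronounced optima require both long frames and strong advection. This is consistent with the single peaks found in \cite{varshney} for three slots and weak drift.

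We do not propose the pulse sizes of Theorem~\ref{thm:quad} as biologically realistic. That construction shows that log-concave arrival probability and a capacity that improves with drift do not together imply a single transition.

\section{Conclusion}
The unique transition, the single critical deadline, and the sufficiency of fixed splits can each fail for the finite-frame LTI-Poisson channel. With pulse size, dark current, and budget fixed, the worst-case number of transitions of small fixed depth is $\Theta(\min\{m,\sqrt P\})$. With exponentially large pulses and a small budget, $\Omega(m^2)$ shallow transitions occur at $P=O(m^2)$, even when arrival times are known exactly.

We have proved no upper bound on $N_0$, so the optimality of the quadratic order remains open. It is also open whether the upper bound of Theorem~\ref{thm:sqrt} holds with a constant independent of $A$ and $\lambda_0$.

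\appendices
\section{Proof of the Square-Root Law}
\label{app:sqrt}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:split}]
For two input bits $X=(X_1,X_2)$, take conditionally independent counts $Z_j',Z_j''$ with law $\Poi((\lambda_0+AX_j)/2)$, for $j=1,2$. Define a block channel with output
\[
 V=(Z_1',\;Z_1''+Z_2',\;Z_2'').
\]
Let $2\tilde c(b)$ be its capacity subject to $\E[X_1+X_2]\le2b$, and put $g=c-\tilde c$. Both $c$ and $\tilde c$ are concave on $[0,\infty)$, so $g$ is continuous for $b>0$.

Divide a frame into $\lceil m/2\rceil$ blocks, appending a zero if needed. Under the split response, $Y_{k-1+j}$ has mean $\lambda_0+A(x_j+x_{j-1})/2$, with $x_0=0$. For even $j$, this count is simulated by the middle output of a block. For odd $j>1$, it is simulated by adding the last output of one block to the first output of the next. For $j=1$, add independent $\Poi(\lambda_0/2)$ noise to the first output. Earlier slots contain only noise. Data processing and concavity now bound the capacity per slot by $(1+1/m)\tilde c(b)\le\tilde c(b)+1/m$.

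It remains to show that $g(b)>0$. Take an optimal block input with $\pi_j=\E X_j$, and let $Z_j=Z_j'+Z_j''$. The pair $(Z_1,Z_2)$ is a sufficient statistic of the four counts, so
\[
 I(X;V)\le I(X;Z_1,Z_2)\le\iota(\pi_1)+\iota(\pi_2)\le2c(b).
\]
Suppose all three are equalities. The last forces $\pi_1=\pi_2\in(0,1)$, by strict concavity and $c(b)>0$. The second makes $Z_1$ and $Z_2$ independent. Their covariance is $A^2\operatorname{Cov}(X_1,X_2)$, so the bits are independent, and all four inputs have positive probability. The first equality requires $Z_1''$ to be independent of $X$ given $V$. However, given $(X,V)$, this count is binomial with $V_2$ trials and success probability
\[
 \frac{\lambda_0+AX_1}{2\lambda_0+AX_1+AX_2},
\]
which depends on $X$. Every value of $V$ is possible under every input, so this is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sqrt}]
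For $a<a'$, monotonicity in $b$ and \eqref{eq:lip} give
\[
 S(a')-S(a)\le\Lambda\|h(p(a'))-h(p(a))\|_1.
\]
Sum this over the disjoint rises in \eqref{eq:count} and apply \eqref{eq:length}. This proves the first part.

For the second, let $g_0>0$ be the minimum of $g$ on $[\Gamma/2,3\Gamma/4]$. Choose $\delta\in(0,1/4]$ with $2\delta+256\Lambda\delta^2\le g_0/8$, and set
\[
 K=\lfloor\delta\min\{m,\sqrt P\}\rfloor,\qquad\theta=\frac{2m}{PK}.
\]
The delay in slots, $T=mU/\theta$, has mean $\mu=K\Gamma/(2a)$. For $0\le i\le2K$, define $a_i$ by $\mu=2K-i/2$. Then
\[
 \frac\Gamma4\le a_i\le\frac\Gamma2,\qquad0<a_{i+1}-a_i\le\frac\Gamma{4K}.
\]
At these points $p\ge P/4$ and $\operatorname{Var}T=2\mu^2/p\le32\delta^2$. Let $b\in[\Gamma/2,3\Gamma/4]$.

If $i$ is odd, then $\mu=k+1/2$ for an integer $k\le2\delta m$. Chebyshev's inequality gives $\|h-e_{k+1}\|_1\le256\delta^2$. Also $C(e_{k+1},b)\ge(1-k/m)c(b)\ge c(b)-2\delta$. By \eqref{eq:lip},
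\begin{equation}
 C(h(p(a_i)),b)\ge c(b)-g_0/8.
 \label{eq:high}
\end{equation}

If $i$ is even, then $\mu=k$ is an integer. By \eqref{eq:Q} and the Gaussian tail bound,
\[
 0\le\Prob\{T\le k\}-\tfrac12=e^p\Phi(-\sqrt{2p})\le\frac1{2\sqrt{\pi p}}.
\]
Consequently,
\begin{align*}
 \big\|h-\tfrac12(e_k+e_{k+1})\big\|_1
 &\le(\pi p)^{-1/2}+2\Prob\{|T-k|\ge1\}\\
 &\le2P^{-1/2}+64\delta^2.
\end{align*}
For large $n_0$, Lemma~\ref{lem:split} and \eqref{eq:lip} give
\begin{equation}
 C(h(p(a_i)),b)\le c(b)-7g_0/8.
 \label{eq:low}
\end{equation}

Finally, $c$ is uniformly continuous. For large $n_0$, its values at $\Gamma-a_i$ and $\Gamma-a_{i+1}$ differ by less than $g_0/4$. Equations \eqref{eq:high} and \eqref{eq:low} then give $N_{g_0/2}(S)\ge K\ge(\delta/2)\min\{m,\sqrt P\}$.
\end{IEEEproof}

\section{Proof of the Plateau Lemma}
\label{app:plateau}
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants, independent of $M$, $L$, and $\lambda_0$. Throughout, $m$ is large enough that $M/\rho\le m^{-3/2}$.

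\emph{Pulse estimates.}
In units of the deadline, the delay has density
\[
 f(t)=\sqrt{\frac\rho{4\pi t^3}}\,e^{-\rho J(t)},
\]
with $f(t)=0$ for $t\le0$. On $(0,1]$,
\[
 (\log f)'=\frac\rho4(t^{-2}-z^2)-\frac3{2t},\quad
 (\log f)''=\frac{3t-\rho}{2t^3}.
\]
For $\rho\ge24$, the density is therefore log-concave there, and $\rho/8\le(\log f)'\le\rho/(4t^2)$. For large $m$ and $t\le1$, it follows that
\begin{equation}
 f(t-1/m)\le\tfrac14f(t),\qquad\int_0^tf\le\frac8\rho f(t).
 \label{eq:decay}
\end{equation}
Put $n(t)=Af(t)/\rho$, which is increasing. By \eqref{eq:scaling}, for $1/32\le t\le u\le1$,
\begin{equation}
 \frac{n(t)^2}{n(u)}\asymp e^{\rho(\gamma-G_{t,u})}\log m.
 \label{eq:snr}
\end{equation}
Pulse $t$ contributes a mean count $r(t)=A\int_{t-1/m}^tf$ to the last slot. By \eqref{eq:decay}, $r(t-1/m)\le r(t)/4$ and $r(t)\le8n(t)$. For $t\ge1/16$, the upper bound on $(\log f)'$ gives $f\gtrsim f(t)$ on $[t-1/\rho,t]$. Hence $r(t)\asymp n(t)$ for such $t$.

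\emph{Inputs in $\Xcal_z$ are distinguishable.}
Let $x\ne x'$ belong to $\Xcal_z$, and let $t$ be the largest label in their symmetric difference. We may assume $t\in x$. With $u=\max x$, the pair $(t,u)$ is visible. Let $\nu$ and $\nu'$ be the means of $Y_m$ under the two inputs. Summing geometric series gives
\[
 \nu-\nu'\ge\tfrac23r(t),\qquad\nu\le\lambda_0+\tfrac43r(u)\le2r(u).
\]
The last step uses $r(u)\gtrsim\log m$, which holds because $(u,u)$ is visible. Since $z$ is clear,
\[
 \tfrac12(\sqrt\nu-\sqrt{\nu'})^2\ge\frac{(\nu-\nu')^2}{8\nu}\gtrsim\frac{n(t)^2}{n(u)}\gtrsim e^M\log m.
\]
The left side is minus the logarithm of the Bhattacharyya coefficient of the two Poisson laws. For a large absolute $M$, that coefficient is at most $m^{-20}$.

\emph{Other inputs are masked.}
Let $W_x$ be the law of the exact-time output. At time $y\in[0,1]$ before the deadline, its intensity is
\[
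 \lambda_x(y)=m\lambda_0+A\sum_{t\in x}f(t-y).
\]
For $x\notin\Xcal_z$, put $u=\max x$ and
\[
 \hat x=\{t\in x:(t,u)\text{ is visible}\}.
\]
Then $\hat x\in\Xcal_z$ and $|\hat x|\le|x|-1$. We claim that
\begin{equation}
 D(W_x\|W_{\hat x})\le\int_0^1\frac{(\lambda_x-\lambda_{\hat x})^2}{\lambda_{\hat x}}\,\dd y\le\log m.
 \label{eq:masked}
\end{equation}
The first inequality follows from the formula for Poisson divergence and $\log s\le s-1$.

Suppose first that $\hat x$ is empty, so that $(u,u)$ is not visible. By \eqref{eq:decay}, $\lambda_x-\lambda_{\hat x}\le2Af(u-y)$, and the integral is at most $32\rho\,n(u)^2/(m\lambda_0)$. Let $u'=\max\{u,1/32\}$. Since $z$ is clear and $J(1/32)\ge2$, we have $J(u')\ge\gamma+m^{-3/2}$. Thus $n(u)\le n(u')\lesssim e^{-\sqrt m}\log m$, and the integral tends to zero.

Otherwise $u\in\hat x$, so $u>1/16$. Let $t$ be the larger of $1/32$ and $\max(x\setminus\hat x)$. Then $t<u$, and $G_{t,u}\ge\gamma+M/\rho$ for the same two reasons. Log-concavity gives $f(t-y)/f(u-y)\le f(t)/f(u)$ for $0\le y<t$. The integral in \eqref{eq:masked} is therefore at most
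\[
 4A\int_0^t\frac{f(t-y)^2}{f(u-y)}\,\dd y\le32\frac{n(t)^2}{n(u)}\lesssim e^{-M}\log m.
\]
A large absolute $M$ proves the claim.

\emph{The minimizer.}
Let $q_w(x)=w^{|x|}/Z_z(w)$ on $\Xcal_z$. The minimizer in \eqref{eq:Psi} is the $w$ at which $q_w$ has mean weight $B$, and then $H(q_w)=\Psi_z(B)$. The mean weight increases with $w$ and is at most $mw(1+w)^{m-1}$. It is at least $w/(1+w)$, because $\{1\}\in\Xcal_z$. It is thus at most $m^{-2}/4$ at $w=m^{-3}/8$, and at least $m^{-2}/2$ at $w=m^{-2}$. This proves the first part. Fix the minimizing $w$ from now on.

\emph{Converse.}
We use the duality bound, as in \cite{lapidoth}: mutual information is at most $\E D(W_X\|R)$ for every output law $R$. Take $R=\sum_xq_w(x)W_x$, and put $\hat x=x$ for $x\in\Xcal_z$. Since $R\ge q_w(\hat x)W_{\hat x}$,
\begin{align*}
 D(W_x\|R)&\le D(W_x\|W_{\hat x})+|\hat x|\log(1/w)+\log Z_z(w)\\
 &\le|x|\log(1/w)+\log Z_z(w).
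\end{align*}
The second line uses \eqref{eq:masked} and $\log(1/w)\ge\log m$. Averaging under any input law with $\E|X|\le B$ gives $m\bar C\le\Psi_z(B)$.

\emph{Achievability.}
Use the input law $q_w$ and observe only $Y_m$. Writing $q(x,y)$ for the joint law,
\begin{align*}
 H(X|Y_m)&=\sum_{x,y}q(x,y)\log\Big(1+\sum_{x'\ne x}\frac{q(x',y)}{q(x,y)}\Big)\\
 &\le\sum_{x\ne x'}\sum_y\sqrt{q(x,y)q(x',y)}\\
 &\le m^{-20}(1+\sqrt w)^{2m}\le e^2m^{-20}.
\end{align*}
Here we used $\log(1+s)\le\sqrt s$, subadditivity of the square root, and the Bhattacharyya bound above. Hence $mC\ge\Psi_z(B)-m^{-19}$ for large $m$. The inequality $C\le\bar C$ is data processing.

\section{Proof of the Threshold Lemma}
\label{app:spread}
We apply a second-moment argument over $\gamma$. Let $\Tcal$ be the set of label pairs $(t,u)$ in $[1/2,2/3]\times[5/6,1]$. For $m\ge42$, we have $|\Tcal|\ge m^2/49$. For $i=(t,u)\in\Tcal$ and $z\in I$,
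\[
 1/6\le J(t)\le G_i(z)\le2J(t)\le1.
\]
By \eqref{eq:Gfacts}, the interval $G_i(I)$ has length at least $1/16$. Let $n_1(\gamma)$ count the pairs in $\Tcal$ that have a threshold in $I$. Let $n_2(\gamma)$ count the ordered $(i,j)\in\Tcal^2$, including $i=j$, whose thresholds lie in the same cell. Then
\begin{equation}
 \int_{1/6}^1n_1(\gamma)\,\dd\gamma\ge|\Tcal|/16.
 \label{eq:first}
\end{equation}

Fix $i=(t,u)$. For $j=(t',u')$, expansion of $J$ gives
\[
 4(G_j(z)-G_i(z))=\alpha_j+z^2d_j/m,
\]
where
\begin{align*}
 \alpha_j&=(2/t'-1/u')-(2/t-1/u),\\
 d_j&=m[(2t'-u')-(2t-u)]\in\mathbb Z,\qquad|d_j|\le m/2.
\end{align*}
If the threshold $z$ of $i$ shares a cell with that of $j$, then $|G_j(z)-G_i(z)|\le1/(4m^2)$ by \eqref{eq:Gfacts}. Equivalently,
\begin{equation}
 |\alpha_j+z^2d_j/m|\le m^{-2}.
 \label{eq:collision}
\end{equation}

Along a line on which $2t'-u'$ is constant, the derivative of $2/t'-1/u'$ in $t'$ is $-2/t'^2+2/u'^2$. This is less than $-1$ throughout the rectangle. Hence the numbers $\alpha_j$ with a given $d_j=d$ are at least $1/m$ apart.

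For $d=0$, only $j=i$ satisfies \eqref{eq:collision}, on a set of $z$ of measure $1/4$. For $d\ne0$, \eqref{eq:collision} requires $|\alpha_j|\le|d|/m$, which leaves at most $3|d|$ choices of $j$. Each choice confines $z^2$ to an interval of length $2/(m|d|)$, and hence confines $z\in I$ to one of length at most $4/(m|d|)$. There are at most $m$ nonzero values of $d$. The measures of the sets \eqref{eq:collision} therefore sum over $j$ to at most $13$. Substituting $\gamma=G_i(z)$, where $|G_i'|\le1$, and summing over $i$ gives
\begin{equation}
 \int_{1/6}^1n_2(\gamma)\,\dd\gamma\le13|\Tcal|.
 \label{eq:second}
\end{equation}

Let $K$ be the largest number of occupied cells over $\gamma\in[1/6,1]$. The Cauchy--Schwarz inequality gives $n_1\le\sqrt{Kn_2}$ for each $\gamma$. Integrating, and applying it again with \eqref{eq:first} and \eqref{eq:second}, yields $|\Tcal|/16\le\sqrt{13K|\Tcal|}$. Thus $K\ge|\Tcal|/3328\ge10^{-6}m^2$.

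\end{document}
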